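\documentclass[11pt,leqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}

\title[Symmetric eigenvectors and products of Toeplitz matrices]{Symmetric eigenvectors and the spectrum of a product of two Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ and $g$ be continuous real functions on the torus, with $g \geq 0$. We give a short and self-contained proof of the known fact that the spectrum of the product of Toeplitz matrices $T_n(f)T_n(g)$ tends to the spectrum of $T(f)T(g)$. The idea is to choose conjugate-symmetric eigenvectors. Along a subsequence, either they converge weakly to an eigenvector of $T(f)T(g)$, or they are themselves approximate eigenvectors of this operator. Combined with the Hartman--Wintner theorem, the argument also allows one of the two symbols to be merely bounded.
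\end{abstract}

\maketitle

\section{Introduction}

Let $\T = \R/2\pi\Z$. Write $\Pi$ and $\Pi_n$ for the orthogonal projections of $L^2(\T)$ onto the modes $e^{ikx}$ with $k \geq 0$ and with $0 \leq k \leq n$. A symbol $f \in L^\infty(\T)$, acting by multiplication, defines a Toeplitz operator, a Toeplitz matrix and a Hankel operator,
\begin{equation}\label{def}
T(f) = \Pi f \Pi, \qquad T_n(f) = \Pi_n f \Pi_n, \qquad \Gamma(f) = (1-\Pi) f \Pi .
\end{equation}

For a real symbol, the limiting distribution of the eigenvalues of $T_n(f)$ is described by Szeg\H{o}'s theorem \cite{GS}. Its analogue for $T_n(f)T_n(g)$, with $f,g$ bounded and real and $g \geq 0$, can be found in Bercu, Gamboa and Rouault \cite{BGR} and in Serra Capizzano \cite{Se}. Such results do not control individual eigenvalues, which matter for the large deviations of Gaussian quadratic forms. This led Bercu, Bony and Bruneau \cite[Theorem 2.4]{BBB1} to prove that, when $f$ and $g$ are also continuous, the spectrum of $T_n(f)T_n(g)$ converges to that of $T(f)T(g)$. In the later version \cite{BBB2} of their work, they credit the result to Roch and Silbermann (see \cite{RS1,RS2}). The related problem for singular values had been treated by Widom \cite{Wi2}.

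The difficult half of the theorem is that a limit $\lambda$ of eigenvalues lies in the spectrum of $T(f)T(g)$. We know of two earlier methods. The semi-classical method of \cite{BBB1,BBB2} starts from the essential spectrum of $T(f)T(g)$, cuts the eigenvectors into low, middle and high frequencies by means of a commutator estimate, and studies the three pieces in turn. The method of Roch and Silbermann, surveyed by B\"ottcher \cite{Bo}, rests on a stability theorem for an algebra of matrix sequences, and covers far more general situations. Reduced to the case at hand, it builds an approximate inverse of $T_n(f)T_n(g)-\lambda$ out of $T_n((fg-\lambda)^{-1})$ and two corner corrections. This requires Widom's product formula \cite{Wi1}, and the Fredholm criterion to see that $fg-\lambda$ does not vanish. In both methods the end $k=n$ of the matrix produces a second limit operator, with symbols $f(-x)$ and $g(-x)$, whose spectrum must then be identified.

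Our aim is to prove the theorem without any of these steps. We choose eigenvectors whose Fourier coefficients satisfy $\widehat u_{n-k} = \overline{\widehat u_k}$. For such a vector and any bounded real symbol $h$, the part of $hu$ above the frequency $n$ mirrors the part below the frequency $0$, so that
\begin{equation}\label{idea}
\Vert T(h)u - T_n(h)u \Vert = \Vert \Gamma(h) u \Vert .
\end{equation}
When $h$ is continuous, the truncation error is thus measured by a compact operator which does not depend on $n$. It only remains to take a weak limit.

The separate ingredients are classical. The symmetry is the centrohermitian structure of Hermitian Toeplitz matrices (see Lee \cite{Le} and Garcia and Putinar \cite{GP}), and the same reflection $k \mapsto n-k$ underlies Widom's formula. Distinguishing between a zero and a non-zero weak limit of eigenvectors is a standard device in the study of spectral pollution (see Boulton, Boussa\"{\i}d and Lewin \cite{BBL} and B\"ogli \cite{Bg}). Our contribution is to join the two through \eqref{idea}, in Section \ref{hard}. The easy half of the theorem, Lemma \ref{similar} and the passage to the extreme eigenvalues follow the usual arguments, as in \cite{BBB1}. We prove them too, so that the main theorem depends on no quoted result about Toeplitz operators.

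Section \ref{results} contains the statements and Section \ref{proba} recalls their probabilistic meaning. The tools are set up in Section \ref{tools} and the main theorem is proved in Section \ref{main}. The remaining proofs are gathered in Section \ref{other}.

\section{Main results on products of Toeplitz operators}
\label{results}

Throughout, $f,g \in L^\infty(\T,\R)$ and $g \geq 0$. We set
\begin{align*}
A &= T(f)T(g), & S &= T(g)^{1/2}T(f)T(g)^{1/2}, \\
A_n &= T_n(f)T_n(g), & S_n &= T_n(g)^{1/2}T_n(f)T_n(g)^{1/2}.
\end{align*}
The spectra $\sigma(A)$, $\sigma(S)$ are taken on $\im \Pi$, and the spectra $\sigma(A_n)$, $\sigma(S_n)$ on $\im \Pi_n$. Working on $L^2(\T)$ would merely add the point $0$ to all of them.

\begin{lemma}\label{similar}
For $f,g \in L^\infty(\T,\R)$ with $g \geq 0$, we have $\sigma(A) = \sigma(S)$ and $\sigma(A_n) = \sigma(S_n)$. In particular, these sets are real.
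\end{lemma}

We may therefore speak of the extrema $\lambda_{\min}$, $\lambda_{\max}$ of $\sigma(A)$ and $\lambda^n_{\min}$, $\lambda^n_{\max}$ of $\sigma(A_n)$. The next two statements are Theorems 2.3 and 2.4 of \cite{BBB1}. The second is the main one and implies the first.

\begin{theorem}\label{extreme}
If $f,g \in C^0(\T,\R)$ and $g \geq 0$, then $\lambda^n_{\min} \to \lambda_{\min}$ and $\lambda^n_{\max} \to \lambda_{\max}$ as $n \to \infty$.
\end{theorem}

\begin{theorem}\label{spectrum}
Let $f,g \in C^0(\T,\R)$ with $g \geq 0$, and let $\lambda \in \R$. Then each of the following conditions implies the other two:
\begin{itemize}
\item[i)] $\lambda \in \sigma(T(f)T(g))$;
\item[ii)] $\lambda$ is the limit of a sequence $\lambda_n \in \sigma(T_n(f)T_n(g))$;
\item[iii)] $\lambda$ is the limit of a sequence $\lambda_N \in \sigma(T_N(f)T_N(g))$, where $N \to \infty$ along a subsequence of the integers.
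\end{itemize}
\end{theorem}

At the price of quoting one classical theorem, a variant of the last step of the proof gives the following complement. It is not used for Theorems \ref{extreme} and \ref{spectrum}, and we claim no priority for it.

\begin{proposition}\label{bounded}
Let $f,g \in L^\infty(\T,\R)$ with $g \geq 0$. If at least one of $f$ and $g$ is continuous, the conclusions of Theorems \ref{extreme} and \ref{spectrum} still hold.
\end{proposition}

\section{A consequence in probability}
\label{proba}

Consider a real centered stationary Gaussian sequence $(X_j)$ with bounded spectral density $g$, and an even function $f \in C^0(\T,\R)$. The vector $X^{(n)} = (X_0,\ldots,X_n)^t$ has covariance $T_n(g)$. Hence the quadratic form $Q_n = X^{(n)t} T_n(f) X^{(n)}$ has the law of $\sum_{k=0}^n \lambda_k^n Z_k^2$, where the $\lambda_k^n$ are the eigenvalues of the real symmetric matrix $S_n$ and the $Z_k$ are independent standard Gaussian variables. It follows that $\mathbb{E}[\exp(tQ_n)]$ is finite exactly when $2t\lambda^n_{\min} < 1$ and $2t\lambda^n_{\max} < 1$. Proposition \ref{bounded} then gives the following.

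\begin{corollary}
Under these assumptions, let $t \in \R$ and $m(t) = \max(2t\lambda_{\min}, 2t\lambda_{\max})$. For all large $n$, the moment $\mathbb{E}[\exp(tQ_n)]$ is finite if $m(t)<1$ and infinite if $m(t)>1$.
\end{corollary}

This is why the extreme eigenvalues enter the large deviation principle for $Q_n/n$. For that principle, which we do not reprove, see \cite{BGR,BBB1,BBB2}.

\section{Toeplitz operators and conjugation}
\label{tools}

\subsection{Limits and compactness}

Let $h \in L^\infty(\T,\R)$. Since $\Pi_n \to \Pi$ strongly, the self-adjoint operators $T_n(h)$ converge strongly to $T(h)$, with norms at most $\Vert h \Vert_\infty$. Writing $\rightharpoonup$ for weak convergence, we deduce that, along any subsequence,
\begin{equation}\label{weak}
w_n \rightharpoonup w \quad \Longrightarrow \quad T_n(h) w_n \rightharpoonup T(h) w .
\end{equation}
Indeed, $\langle T_n(h)w_n, \varphi \rangle = \langle w_n, T_n(h)\varphi \rangle \to \langle w, T(h)\varphi \rangle$ for every $\varphi \in L^2(\T)$.

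If $h$ is continuous, then $\Gamma(h)$ is compact. To see this well-known fact, note that $\Gamma(p)$ has rank at most $d$ when $p$ is a trigonometric polynomial of degree $d$, and that $\Vert \Gamma(h) - \Gamma(p) \Vert \leq \Vert h-p \Vert_\infty$.

\subsection{A symmetry identity}

For $u \in L^2(\T)$, put
\begin{equation*}
(C_n u)(x) = e^{inx}\, \overline{u(x)} .
\end{equation*}
This is an antilinear isometry with $C_n^2 = 1$, and it commutes with multiplication by real functions. It sends the mode $k$ to the mode $n-k$. Since this reflection preserves $\{0,\ldots,n\}$ and exchanges $\{k<0\}$ with $\{k>n\}$, we have
\begin{equation}\label{reflect}
\Pi_n C_n = C_n \Pi_n \qquad \text{and} \qquad (\Pi - \Pi_n) C_n = C_n (1-\Pi).
\end{equation}
In particular, $C_n$ commutes with $T_n(h)$ when $h$ is real. The symmetric vectors are the elements of the real vector space
\begin{equation*}
E_n = \{ u \in \im \Pi_n ; \ C_n u = u \}.
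\end{equation*}

\begin{lemma}\label{key}
If $h \in L^\infty(\T,\R)$ and $u \in E_n$, then $T_n(h)u \in E_n$ and
\begin{equation*}
T(h)u - T_n(h)u = C_n \Gamma(h) u .
\end{equation*}
\end{lemma}

\begin{proof}
The function $hu$ is fixed by $C_n$. Apply the two identities \eqref{reflect} to it.
\end{proof}

\section{Proof of Theorem \ref{spectrum}}
\label{main}

Since {\it iii)} is weaker than {\it ii)}, two implications have to be checked.

\subsection{From {\it i)} to {\it ii)}}
\label{easy}

Strong convergence of uniformly bounded operators is preserved by sums and products. As the square root is a uniform limit of polynomials on $[0,\Vert g \Vert_\infty]$, we get $T_n(g)^{1/2} \to T(g)^{1/2}$ and then $S_n \to S$ strongly. Since $S_n$ is self-adjoint on $\im \Pi_n$, every unit vector $w \in \im \Pi$ satisfies
\begin{equation*}
\dist(\lambda, \sigma(S_n)) \, \Vert \Pi_n w \Vert \leq \Vert (S_n - \lambda) \Pi_n w \Vert \longrightarrow \Vert (S-\lambda) w \Vert ,
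\end{equation*}
and $\Vert \Pi_n w \Vert \to 1$. If $\lambda \in \sigma(A) = \sigma(S)$, then $\Vert (S-\lambda)w \Vert$ can be made arbitrarily small, because $S$ is self-adjoint. Hence the distance from $\lambda$ to $\sigma(S_n) = \sigma(A_n)$ tends to $0$, which is {\it ii)}.

\subsection{From {\it iii)} to {\it i)}}
\label{hard}

Let $w \in \im \Pi_N$ be an eigenvector of $A_N$ for the eigenvalue $\lambda_N$. Since $\lambda_N$ is real and $C_N$ commutes with $A_N$, the vector $w + C_N w \in E_N$ lies in the same eigenspace. If it vanishes, then $iw \in E_N$. In either case we obtain
\begin{equation*}
u_N \in E_N, \qquad \Vert u_N \Vert = 1, \qquad A_N u_N = \lambda_N u_N .
\end{equation*}
Passing to a subsequence, we may assume that $u_N \rightharpoonup u \in \im \Pi$. Set $v_N = T_N(g)u_N \in E_N$. By \eqref{weak},
\begin{equation*}
v_N \rightharpoonup T(g)u \qquad \text{and} \qquad \lambda_N u_N = T_N(f) v_N \rightharpoonup A u .
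\end{equation*}
Thus $Au = \lambda u$, which proves {\it i)} if $u \neq 0$.

If $u = 0$, both $u_N$ and $v_N$ tend weakly to $0$. Lemma \ref{key} gives
\begin{align*}
(A - \lambda_N) u_N &= T(f) \big( T(g) - T_N(g) \big) u_N + \big( T(f) - T_N(f) \big) v_N \\
&= T(f)\, C_N \Gamma(g) u_N + C_N \Gamma(f) v_N ,
\end{align*}
and this tends to $0$ in norm, because $\Gamma(g)$ and $\Gamma(f)$ are compact and $C_N$ is an isometry. So $(A-\lambda)u_N \to 0$ with $\Vert u_N \Vert = 1$, and again $\lambda \in \sigma(A)$. \qed

\section{Proof of the remaining results}
\label{other}

\subsection{Proof of Lemma \ref{similar}}

It suffices to show that $\sigma(FR^2) = \sigma(RFR)$ for bounded operators $F$ and $R$ on a Hilbert space, with $R$ self-adjoint. For $z \neq 0$, if $z - XY$ is invertible, then $z - YX$ has the inverse $z^{-1}\big(1 + Y(z-XY)^{-1}X\big)$. Taking for $X,Y$ the operators $FR$ and $R$ in either order, we see that the two spectra agree away from $0$.

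If one of $FR^2$ and $RFR$ is invertible, then $\Vert Rw \Vert \geq c \Vert w \Vert$ for some $c>0$ and all $w$. Being self-adjoint, $R$ is then invertible, and $RFR = R(FR^2)R^{-1}$. So the spectra also agree at $0$. \qed

\subsection{Proof of Theorem \ref{extreme}}
\label{ext}

By Theorem \ref{spectrum}, $\lambda_{\max}$ is a limit of points of $\sigma(A_n)$, whence $\liminf \lambda^n_{\max} \geq \lambda_{\max}$. The sequence $(\lambda^n_{\max})$ is bounded and, by the same theorem, its limit points belong to $\sigma(A)$. Hence $\limsup \lambda^n_{\max} \leq \lambda_{\max}$. For the minimum, replace $f$ by $-f$. \qed

\subsection{Proof of Proposition \ref{bounded}}

In Sections \ref{main} and \ref{ext}, continuity was used only for the case $u=0$ of Section \ref{hard}. In that subsection, the sign of $g$ served only to make $\lambda_N$ real. Exchanging $f$ and $g$ replaces $A_N$ and $A$ by their adjoints, which does not change the real points of their spectra. It is therefore enough to treat the case $u=0$ when $\lambda_N \in \R$, $f \in L^\infty(\T,\R)$ and $g \in C^0(\T,\R)$, with no sign condition.

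By Lemma \ref{key} and the compactness of $\Gamma(g)$,
\begin{equation*}
g u_N - v_N = \Gamma(g)u_N + C_N \Gamma(g) u_N \longrightarrow 0 .
\end{equation*}
Consequently $\lambda_N = \langle f v_N, u_N \rangle = \langle fg\, u_N, u_N \rangle + o(1)$, and $\lambda$ belongs to $I = [\essinf fg, \esssup fg]$.

The theorem of Hartman and Wintner \cite{HW} states that $\sigma(T(h)) = [\essinf h, \esssup h]$ on $\im \Pi$ for every $h \in L^\infty(\T,\R)$. So either $I$ is a point and $T(fg) - \lambda = 0$ on $\im \Pi$, or $\lambda$ is a non-isolated point of the spectrum of the self-adjoint operator $T(fg)$. In both cases $T(fg) - \lambda$ is not a Fredholm operator. Since $T(fg) - A = \Pi f \Gamma(g)$ is compact, $A - \lambda$ is not Fredholm either, and $\lambda \in \sigma(A)$. \qed

\end{document}
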